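# Constrained continuous-time Markov decision processes on the finite horizon with several initial distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study finite horizon continuous-time Markov decision processes in which one Markov policy is judged by an objective and $N$ constraints, each evaluated from its own initial distribution. We prove the following.

(a) With denumerably many states, finitely many actions and bounded data, the performance vector of every Markov policy is a convex combination of those of deterministic Markov policies. Hence, if the constraints can be met, some mixture of at most $N+1$ deterministic Markov policies is optimal among all mixtures.

(b) For single Markov policies, two initial distributions already give a universal problem. Take finitely many states, two actions, constant rational rates, horizon one and terminal costs in $\mathbb Q[e]$. A subset of the unit cube is the range of a vector of criteria over the feasible Markov policies of such a problem if and only if it is effectively closed.

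(c) For these problems feasibility is undecidable, the optimal value and all optimal policies can be noncomputable, and every optimal policy can fail to be analytic on a Cantor set of times of positive measure.

The constructions in (b) and (c) use equality constraints.

**Keywords.** Continuous-time Markov decision process, finite horizon, several initial distributions, mixture of deterministic Markov policies, effectively closed set, undecidability.

**Mathematics Subject Classification.** 90C40, 60J27, 03D78

## 1 Introduction

This paper is about constrained continuous-time Markov decision processes (CTMDPs) on a finite horizon whose criteria do not share one initial distribution. Such problems arise when a single feedback rule has to serve several populations, or has to meet its guarantees under more than one assumption on how the system starts.

For a single initial distribution, the structure of the problem is well understood. Under drift, continuity and compactness conditions, Guo, Huang and Zhang [7] showed that the space of performance vectors is convex and that its extreme points come from deterministic Markov policies. They deduced the existence of an optimal policy which is both Markov and a mixture of at most $N+1$ deterministic Markov policies. Related sufficiency theorems are in [5] for continuous time and in [4, 6, 16] for discrete time. They also fix the initial distribution, on which the policy recovered from an occupation measure depends. Finite homogeneous models without constraints have optimal policies with finitely many switches [13], and their time-bounded reachability problem is decidable under Schanuel's conjecture [12].

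Less is known when one policy has to serve several initial distributions. In discrete time, on a finite horizon and with finitely many states and actions, the criteria are polynomials in finitely many probabilities. The problem is then semialgebraic, and every Markov policy is a mixture of deterministic ones by Kuhn's argument [11] of drawing all actions in advance; see [18] for related multi-model problems. Neither observation is available in continuous time. There the closest line of work concerns the transition matrices attainable when all rates can be chosen freely [9], where seven elementary factors are now known to suffice for three states [17].

We show that the two properties of the optimal policy in [7] come apart when there are several initial distributions.

First, the mixture theorem survives, although the space of performance vectors need not be convex. For denumerable states, finitely many actions and bounded data, every performance vector is a convex combination of those of deterministic Markov policies (Theorem 4.1). The proof rests on a second variation in place of occupation measures.

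Second, optimization over single Markov policies is universal. With two initial distributions, finite homogeneous two-action models produce exactly the effectively closed subsets of the cube as ranges of criteria over feasible policies (Theorem 6.1). The numbers of states and constraints depend on the set. The constraints are equalities, and the terminal costs lie in $\mathbb Q[e]$. By the convexity in [7], one initial distribution would not suffice. Theorem 6.2 derives undecidability, noncomputable values and policies, and optimal policies that are singular on a set of positive measure. The last result may be compared with Sussmann's theorem [19], which provides controls that are analytic on an open dense set for analytic systems with a scalar input.

The main new step is Theorem 5.1, by which finitely many terminal constraints can impose arbitrary polynomial differential equations at all times. To program these equations we borrow piecewise affine encodings of machines [10], alternating registers [2] and the compression of infinite time [15]. The form of Theorem 6.1 was suggested by the characterization of entropies in [8]. For other undecidable problems in control, see [1].

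Section 2 states the problem, and Section 3 contains three preliminary lemmas. Mixtures are treated in Section 4. Section 5 realizes differential systems by CTMDPs, Section 6 gives the results on single Markov policies, and Section 7 concludes.

## 2 Optimal control problem

Fix a horizon $T\in(0,\infty)$. The model is

$$\{S,\ A,\ q(y|t,x,a),\ (\gamma_k,r_k(t,x,a),g_k(x))_{k=0}^N\}.$$

Here $S$ is the state space and $A$ the action space. The rates satisfy $q(y|t,x,a)\ge0$ for $y\ne x$ and $\sum_yq(y|t,x,a)=0$. Criterion $k$ has initial distribution $\gamma_k$, running reward or cost $r_k$, and terminal reward or cost $g_k$. The following is assumed throughout.

**Assumption 2.1.** $S$ is finite or countably infinite, and $A$ is finite. The functions $q$ and $r_k$ are Borel in $t$, and $q,r_k,g_k$ are bounded.

A *Markov policy* is a family $\phi(\cdot|t,x)$ of probability distributions on $A$, Borel in $t$. It is *deterministic* if all of them are Dirac measures. We write $\Pi_m^r$ and $\Pi_m^d$ for the two classes.

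Let the matrix $Q^\phi(t)$ and the column vector $r_k^\phi(t)$ be the averages of $q$ and $r_k$ under $\phi$. The transition function is

$$P^\phi(s,t)=I+\sum_{j\ge1}\int_{s<t_1<\dots<t_j<t}Q^\phi(t_1)\cdots Q^\phi(t_j)\,dt_1\cdots dt_j, \tag{2.1}$$

and the criteria are

$$V_k(\phi)=\int_0^T\gamma_kP^\phi(0,t)r_k^\phi(t)\,dt+\gamma_kP^\phi(0,T)g_k. \tag{2.2}$$

Put $V=(V_0,\dots,V_N)$, $\mathcal U=V(\Pi_m^r)$ and $\mathcal U^d=V(\Pi_m^d)$. Given $d_1,\dots,d_N$, the problem is

$$\text{maximize }V_0(\phi)\text{ over }\phi\in\Pi_m^r\quad\text{subject to }V_k(\phi)\le d_k,\ k=1,\dots,N. \tag{2.3}$$

An equality constraint stands for two inequalities.

**Definition 2.1.** A *mixture* is a finite list of Markov policies $\phi_i$ with probabilities $p_i$. Its performance vector is $\sum_ip_iV(\phi_i)$.

A mixture is thus one lottery, held at time zero and used for all the initial distributions.

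**Definition 2.2.** An *explicit model* has a finite state space, $A=\{0,1\}$, $T=1$, rational rates independent of $t$, and two rational initial distributions $\gamma,\gamma'$. An *explicit criterion* has the form $\gamma P^\phi(0,1)g$ or $\gamma'P^\phi(0,1)g$, where $g$ takes values in $\mathbb Q[e]$ and $e$ is Euler's number. An *explicit problem* is problem (2.3) for an explicit model, explicit criteria and rational $d_k$.

## 3 Preliminaries

Write $\phi_n\to\phi$ if $\phi_n(a|\cdot,x)\to\phi(a|\cdot,x)$ weakly\* in $L^\infty[0,T]$ for all $x$ and $a$.

**Lemma 3.1.** $\Pi_m^r$ is sequentially compact and $V$ is sequentially continuous. In particular, $\mathcal U$ is compact, and (2.3) has an optimal policy whenever it has a feasible one.

*Proof.* Compactness follows by a diagonal argument. For continuity, insert (2.1) in (2.2) and expand over states and actions. Then $V_k$ becomes a constant plus a countable sum of terms

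$$\int F(t_1,\dots,t_j)\prod_{i=1}^j\phi(a_i|t_i,x_i)\,dt_1\cdots dt_j,$$

with $F$ independent of $\phi$. The $L^1$ norms of the functions $F$ of order $j$ sum to at most $C^j/j!$ for a constant $C$. Each term is continuous, because linear combinations of product functions are dense in $L^1$. Dominated convergence finishes the proof. □

Fix a policy $\phi$, a state $x$ and two distinct actions $a,a'$. Call a Borel function $u$ *admissible* if $-\phi(a|t,x)\le u(t)\le\phi(a'|t,x)$. Let $\phi^u$ be obtained from $\phi$ by moving probability $u(t)$ from $a'$ to $a$ at $(t,x)$.

**Lemma 3.2.** Let $\lambda\in\mathbb R^{N+1}$ and $J(u)=\lambda\cdot V(\phi^u)$. There are a Lipschitz function $\alpha$ and a bounded Borel function $\beta$, both with values in $\mathbb R^{N+1}$, and a bounded Borel kernel $G$, such that

$$J(u)-J(0)=\sum_{j\ge1}\int_{t_1<\dots<t_j}M(t_1,t_j)\prod_{i=1}^{j-1}G(t_i,t_{i+1})\prod_{i=1}^ju(t_i)\,dt_1\cdots dt_j \tag{3.1}$$

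for all admissible $u$, where $M(s,t)=\alpha(s)\cdot\beta(t)$.

*Proof.* Let $b(t)$ be the row vector $q(\cdot|t,x,a)-q(\cdot|t,x,a')$. Let $v_k(t)$ be the column vector of expected remaining rewards of criterion $k$ from time $t$ under $\phi$. Put

$$\alpha_k(t)=(\gamma_kP^\phi(0,t))(x),\qquad G(s,t)=(b(s)P^\phi(s,t))(x),$$

$$c_k(t)=r_k(t,x,a)-r_k(t,x,a')+b(t)v_k(t),$$

and define $\alpha_k^u$ like $\alpha_k$, with $\phi^u$ in place of $\phi$. The two generators differ only in row $x$, by $u(t)b(t)$. Duhamel's formula gives

$$V_k(\phi^u)-V_k(\phi)=\int_0^T\alpha_k^u\,u\,c_k\,dt,\qquad \alpha_k^u(t)=\alpha_k(t)+\int_0^t\alpha_k^u(s)u(s)G(s,t)\,ds.$$

Iterate the second equation, substitute it in the first, and take $\beta_k=\lambda_kc_k$. □

The next lemma shows that randomization at a maximum of $J$ is locally without effect. We write $|E|$ for Lebesgue measure.

**Lemma 3.3.** Let $E$ be a Borel set with $|E|>0$ on which $\phi(a|t,x)$ and $\phi(a'|t,x)$ are bounded away from zero. Suppose $J(u)\le J(0)$ for all admissible $u$ vanishing outside $E$. Then there is a Borel set $E'\subset E$ with $|E'|>0$ such that $J(u)=J(0)$ for all admissible $u$ vanishing outside $E'$.

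*Proof.* Small multiples, of either sign, of any bounded function supported on $E$ are admissible. The first two terms of (3.1) therefore give $M(t,t)=0$ for almost all $t\in E$, and

$$B(u):=-\int_{s<t}M(s,t)G(s,t)u(s)u(t)\,ds\,dt\ge0$$

for all such $u$. In particular $\sqrt B$ is a seminorm.

Since $\alpha$ is Lipschitz, $|M(s,t)|\le C|t-s|$ for almost all $t\in E$ and all $s$. Split $[0,T]$ into $n$ equal intervals $I_i$. Then $B(u1_{I_i})=O(n^{-3})$ uniformly in $i$, so

$$\sqrt{B(u)}\le\sum_{i=1}^n\sqrt{B(u1_{I_i})}=O(n^{-1/2}).$$

Hence $B=0$, that is,

$$M(s,t)G(s,t)=0\quad\text{for almost all }s<t\text{ in }E. \tag{3.2}$$

Among the Borel subsets of $E$ of positive measure, choose $E'$ to minimize $\dim\mathcal A+\dim\mathcal B$, where $\mathcal A=\operatorname{span}\alpha(E')$ and $\mathcal B=\operatorname{span}\beta(E')$. By minimality, a proper subspace of $\mathcal A$ contains $\alpha(s)$ only for a null set of $s\in E'$. The same holds for $\mathcal B$ and $\beta$.

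If $\mathcal A\perp\mathcal B$, then $M=0$ on $E'\times E'$, and every term of (3.1) vanishes.

Otherwise, $\beta(t)$ is not orthogonal to $\mathcal A$ for almost all $t\in E'$. For each such $t$ we have $M(s,t)\ne0$ for almost all $s\in E'$. By (3.2), $G(s,t)=0$ for almost all $s<t$ in $E'$. So the terms with $j\ge2$ vanish, and the first term vanishes because $M(t,t)=0$ almost everywhere on $E$. □

## 4 Mixtures of deterministic Markov policies

Given $\lambda_1,\dots,\lambda_j\in\mathbb R^{N+1}$, put $\Phi_0=\Pi_m^r$ and let $\Phi_i$ be the set of maximizers of $\lambda_i\cdot V$ in $\Phi_{i-1}$. By Lemma 3.1 these sets are nonempty and sequentially closed. Membership in them depends only on the performance vector.

**Lemma 4.1.** For each $j\ge0$, $\phi\in\Phi_j$ and $\eta>0$, there is a deterministic $f\in\Phi_j$ with $|V(f)-V(\phi)|\le\eta$.

*Proof.* We use an ordering argument of the kind introduced in [3]. Put

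$$\mu(\psi)=\sum_{x\in S}\omega_x\int_0^T\#\{a:\psi(a|t,x)>0\}\,dt,$$

where the weights $\omega_x>0$ are chosen so that $\mu\le1$. For $\psi,\psi'\in\Phi_j$, write $\psi'\preceq\psi$ if both of the following hold:

- at each $(t,x)$, the distribution $\psi'(\cdot|t,x)$ either equals $\psi(\cdot|t,x)$ or has its support properly contained in that of $\psi(\cdot|t,x)$;
- $|V(\psi')-V(\psi)|\le\eta(\mu(\psi)-\mu(\psi'))$.

This relation is reflexive and transitive. Starting from $\phi_0=\phi$, choose $\phi_{n+1}\preceq\phi_n$ with

$$\mu(\phi_{n+1})\le\inf_{\psi\preceq\phi_n}\mu(\psi)+2^{-n}.$$

At each $(t,x)$ the sequence is eventually constant. Its limit $f$ belongs to $\Phi_j$ and satisfies $f\preceq\phi_n$ for every $n$, by Lemma 3.1 and dominated convergence. Consequently $|V(f)-V(\phi)|\le\eta$, and $\psi\preceq f$ implies $\mu(\psi)=\mu(f)$.

Suppose that, at some state $x$, the policy $f$ randomizes on a set of times of positive measure. Then there are two actions $a,a'$ whose probabilities are bounded away from zero on a set of positive measure. Apply Lemma 3.3 to $\lambda_1$. On the resulting set all perturbations $f^u$ lie in $\Phi_1$, so the lemma applies there to $\lambda_2$, and so on. We obtain $E'$ with $|E'|>0$ such that $f^u\in\Phi_j$ for every admissible $u$ vanishing outside $E'$.

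Choose $u_n$, vanishing outside $E'$ and equal at each $t\in E'$ to $-f(a|t,x)$ or $f(a'|t,x)$, with integral zero over each of $n$ equal subintervals of $[0,T]$. One switch in each subinterval achieves this, by the intermediate value theorem. Then $f^{u_n}\to f$, while

$$\mu(f^{u_n})=\mu(f)-\omega_x|E'|.$$

For large $n$ this gives $f^{u_n}\preceq f$, a contradiction. Thus $f$ is deterministic after a change on a null set of times. □

**Theorem 4.1.** Under Assumption 2.1, the following hold for arbitrary initial distributions $\gamma_0,\dots,\gamma_N$.

(a) $\operatorname{conv}\mathcal U=\operatorname{conv}\mathcal U^d$, and this set is compact. Each of its extreme points is the performance vector of a deterministic Markov policy.

(b) If some mixture satisfies the constraints, then a mixture of at most $N+1$ deterministic Markov policies is optimal among all mixtures that satisfy them.

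*Proof.* (a) Fix $\phi$ and put $v=V(\phi)$. Starting with $j=0$, suppose $\phi\in\Phi_j$, and let $C_j=\operatorname{conv}V(\Phi_j\cap\Pi_m^d)$. Lemma 4.1 gives $V(\Phi_j)\subset\overline{C_j}$.

If $v$ is in the relative interior of $\overline{C_j}$, then $v\in C_j$. Otherwise some functional $\lambda_{j+1}$, not constant on $\overline{C_j}$, attains its maximum over $\overline{C_j}$ at $v$. Then $\phi\in\Phi_{j+1}$ and $\dim C_{j+1}<\dim C_j$. The procedure stops after finitely many steps, so $v\in\operatorname{conv}\mathcal U^d$. Compactness follows from Lemma 3.1, and an extreme point of $\operatorname{conv}\mathcal U^d$ belongs to $\mathcal U^d$.

(b) An optimal vector exists in the compact convex set $\operatorname{conv}\mathcal U\subset\mathbb R^{N+1}$. It is not an interior point, since its first coordinate could otherwise be increased. It therefore lies in a face of dimension at most $N$. By the theorems of Minkowski and Carathéodory it is a convex combination of at most $N+1$ extreme points. Now apply (a). □

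**Remark 4.1.** The criteria must share the transition rates. Suppose that the initial state is left for good at rate $a\in\{0,1\}$ for one criterion and at rate $2a$ for another, and that the reward rates there are $2e^{-t/2}$ and $-1$. The sum of the two criteria is $\int_0^T(2e^{-t/2}p-p^2)\,dt$, where $p(t)=\exp(-\int_0^t\phi(1|s)\,ds)$. It is maximized only when $\phi(1|t)=1/2$ almost everywhere.

## 5 Realization of differential systems

From now on $T=1$ and $A=\{0,1\}$. A dot denotes the time derivative.

**Definition 5.1.** A *differential system* in unknowns $w=(w_1,\dots,w_n)$ is a finite list of equations of the forms

$$p(t,w(t))=0\qquad\text{and}\qquad w_j(t)=\int_0^tw_i(s)\,ds,$$

where each $p$ is a polynomial with rational coefficients and $p(0,0)=0$. A *solution* is a Lipschitz map $w:[0,1]\to\mathbb R^n$ with $w(0)=w(1)=0$ that satisfies the equations for all $t$.

We shall realize such systems by models built from pairs of states. We specify two initial measures with the same integer total mass. Normalizing them only multiplies the criteria by a rational number.

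A *cell* consists of two states, $+$ and $-$. Under action $a$, each of them jumps to the other at rate $2-a$ and leaves the cell at rate $1+4a$. The initial masses are $(\frac12,\frac12)$ under the first measure and $(\frac{1+\theta}2,\frac{1-\theta}2)$ under the second, where $\theta\in(0,1]$ is rational.

Let $p_\pm(t)$ and $p_\pm(t)+\tilde p_\pm(t)$ be the masses at time $t$ under the two measures. With $u_\pm(t)=\phi(1|t,\pm)$, put

$$m=p_++p_-,\qquad\delta=p_+-p_-,\qquad\sigma=\tfrac12(u_++u_-),\qquad\tau=\tfrac12(u_+-u_-),$$

and define $\tilde m,\tilde\delta$ from $\tilde p_\pm$ in the same way. We consider inflows from outside the cell into the state $\pm$ of the form

$$\tfrac\varepsilon2e^{-3t}L(t)\quad\text{and}\quad\tfrac\varepsilon2\big(e^{-3t}L(t)\pm e^{-6t}D(t)\big) \tag{5.1}$$

under the first and the second measure, respectively. The forward equations are then

$$\begin{aligned}
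\dot m&=-(1+4\sigma)m-4\tau\delta+\varepsilon e^{-3t}L,&\qquad \dot\delta&=-(5+2\sigma)\delta-2\tau m,\\
\dot{\tilde m}&=-(1+4\sigma)\tilde m-4\tau\tilde\delta,&\qquad \dot{\tilde\delta}&=-(5+2\sigma)\tilde\delta-2\tau\tilde m+\varepsilon e^{-6t}D,
\end{aligned} \tag{5.2}$$

with $(m,\delta,\tilde m,\tilde\delta)(0)=(1,0,0,\theta)$. Put

$$s=e^{3t}m,\qquad y=e^{6t}\tilde\delta,\qquad v=1-2\sigma\in[-1,1].$$

Call the cell *balanced* if $\tau=0$ almost everywhere. Since $m>0$, this is equivalent to $\delta\equiv0$. In a balanced cell $\tilde m\equiv0$ and

$$\dot s=2vs+\varepsilon L,\qquad\dot y=vy+\varepsilon D. \tag{5.3}$$

**Lemma 5.1.** Suppose that $\delta(1)=0$.

(a) If there is no inflow, $\theta=1$ and $y(1)^2=s(1)$, then the cell is balanced, $s=y^2$ and $\dot y=vy$.

(b) Let $L,D$ be continuous, with $c^{-1}\le L\le c$ and $|D|\le c$. There is $\varepsilon_0>0$, depending only on $c$ and $\theta$, such that for $0<\varepsilon\le\varepsilon_0$,

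$$\frac{y(1)^2}{s(1)}\le\theta^2+\varepsilon\int_0^1\frac{D^2}L\,dt. \tag{5.4}$$

Equality holds if and only if the cell is balanced and $y/s\equiv D/L$. In that case

$$\frac{y(t)^2}{s(t)}=\theta^2+\varepsilon\int_0^t\frac{D^2}L\qquad\text{for all }t. \tag{5.5}$$

*Proof.* Put

$$\nu=m^2-2\delta^2,\qquad\Delta=m\tilde\delta-\tilde m\delta,\qquad\chi=m\tilde m-2\delta\tilde\delta.$$

By (5.2), the control $\tau$ drops out of their derivatives:

$$\begin{aligned}
\dot\nu&=-(2+8\sigma)\nu+(16-8\sigma)\delta^2+2\varepsilon e^{-3t}Lm,\\
\dot\Delta&=-(6+6\sigma)\Delta+\varepsilon(e^{-3t}L\tilde\delta+e^{-6t}Dm),\\
\dot\chi&=-(2+8\sigma)\chi+(16-8\sigma)\delta\tilde\delta+\varepsilon(e^{-3t}L\tilde m-2e^{-6t}D\delta).
\end{aligned} \tag{5.6}$$

In particular $m^2\ge\nu\ge e^{-10}$. The function $\Psi=e^{9t}\Delta^2\nu^{-3/2}$ equals $y^2/s$ whenever $\delta=0$, and

$$\dot\Psi=-(24-12\sigma)\frac{\Psi}{\nu}\,\delta^2+\varepsilon\Gamma, \tag{5.7}$$

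where

$$\Gamma=e^{9t}\Big[2\Delta(e^{-3t}L\tilde\delta+e^{-6t}Dm)\nu^{-3/2}-3\Delta^2e^{-3t}Lm\,\nu^{-5/2}\Big].$$

(a) Here $\Gamma=0$, $\Psi>0$ and $\Psi(0)=\Psi(1)=1$. So (5.7) forces $\delta\equiv0$, and (5.3) gives the rest.

(b) Let $\varepsilon\le1$. The constants below depend only on $c$ and $\theta$. The four functions in (5.2) are uniformly bounded. For small $\varepsilon$, the second line of (5.6) keeps $\Delta$ bounded away from zero. The first term of (5.7) is therefore at most $-c_1\delta^2$, with $c_1>0$.

We have $\tilde m=(\chi+2\delta\tilde\delta)/m$, so $|\dot\chi|\le C(|\chi|+|\delta|)$. As $\chi(0)=0$, Gronwall's inequality gives $\sup|\chi|\le C\int_0^1|\delta|$. Hence

$$\int_0^1|\tilde m\delta|\le C\int_0^1\delta^2. \tag{5.8}$$

Replacing $\nu$ by $m^2$ and $\Delta$ by $m\tilde\delta$ changes $\Gamma$ by at most $C(\delta^2+|\tilde m\delta|)$. After this replacement $\Gamma$ becomes

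$$2D\frac ys-L\frac{y^2}{s^2}=\frac{D^2}L-L\Big(\frac ys-\frac DL\Big)^2.$$

Integrating (5.7) and using (5.8), we get

$$\Psi(1)-\theta^2\le\varepsilon\int_0^1\frac{D^2}L-\varepsilon\int_0^1L\Big(\frac ys-\frac DL\Big)^2-(c_1-C\varepsilon)\int_0^1\delta^2.$$

For $C\varepsilon<c_1$ this proves (5.4) and the necessity of the equality conditions. If these conditions hold, (5.7) reads $\dot\Psi=\varepsilon D^2/L$, which gives (5.5). □

**Theorem 5.1.** Let a differential system and a number $\Lambda$ be given. There are an explicit model, finitely many equality constraints with explicit criteria and rational right-hand sides, a rational $\kappa>0$, states $x_1,\dots,x_n$ and explicit criteria $W_1,\dots,W_n$ with the following properties.

(a) For each feasible Markov policy $\phi$ there is a solution $w$ such that, for all $i$,

$$W_i(\phi)=\int_0^1w_i\,dt,\qquad\phi(1|t,x_i)=\frac12-\frac{\kappa\dot w_i(t)}{2(1+\kappa w_i(t))}\quad\text{a.e.} \tag{5.9}$$

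(b) Each solution with Lipschitz constant at most $\Lambda$ is related by (5.9) to some feasible Markov policy.

*Proof.* **Step 1: a normal form.** Write

$$\mathcal J(f,g)=\int_0^1g(t)\int_0^tf(s)\,ds\,dt.$$

For each equation $w_j=\int_0^tw_i$, add $w_j^2$ and $(1-t)w_i$ to the unknowns, together with their defining equations. Integration by parts shows that

$$\int_0^1\Big(w_j-\int_0^tw_i\Big)^2dt=\int_0^1w_j^2-2\mathcal J(w_i,w_j)+2\mathcal J(w_i,(1-t)w_i). \tag{5.10}$$

We replace the equation by the vanishing of the right-hand side.

Let $\kappa>0$ be rational, to be chosen later. We pass to new unknowns, called *signals*: $z_0\equiv1$, $z_i=1+\kappa w_i$, a clock $z_*$, and its square. The identity $z_*=1+\kappa t$ is equivalent to

$$\int_0^1z_*^2-2\int_0^1z_*-2\kappa\mathcal J(z_0,z_*)+\int_0^1(1+\kappa t)^2dt=0. \tag{5.11}$$

In the polynomial equations we replace $t$ by $(z_*-1)/\kappa$ and $w_i$ by $(z_i-1)/\kappa$.

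The conditions obtained from (5.10) and (5.11) are rational linear equations in numbers $\int z_i$ and $\mathcal J(z_i,z_k)$. We call them the *integral equations*. The first argument of $\mathcal J$ in them always has terminal value $1$. For each $\mathcal J(z_i,z_k)$ that occurs, add two positive signals $\hat z,\check z$ and the equations

$$\hat z=z_iz_k,\qquad\hat z^2+\check z^2=2z_iz_k^2. \tag{5.12}$$

Both have initial value $1$ and terminal value $z_k(1)$.

Next add a signal for each monomial in the signals so far, up to the largest degree that occurs. The polynomial equations become linear, apart from product equations $z_k=z_iz_j$. For each of these, add two signals $z_l,z_{l'}$ and use instead

$$2z_l=z_i+z_j,\qquad2z_{l'}=z_k+z_0,\qquad4z_l^2-z_i^2-z_j^2=4z_{l'}^2-z_k^2-z_0^2.$$

All signals start at $1$ and have prescribed rational terminal values. All pointwise equations hold at $\mathbf 1=(1,\dots,1)$. After scaling, each has one of the forms

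$$\text{(L)}\quad\sum_ia_iz_i=0,\qquad\qquad\text{(Q)}\quad\sum_ia_iz_i^2=0,$$

with rational $a_i$, $\sum a_i=0$ and $\sum|a_i|\le\frac12$.

Positive Lipschitz signals satisfying the end conditions, the equations (L) and (Q), and the integral equations give a solution $w$. Conversely, the number of signals does not depend on $\kappa$, and each added signal is a smooth function of the $1+\kappa w_i$ and $z_*$ near $\mathbf 1$, also independent of $\kappa$. So for small $\kappa$, each solution with Lipschitz constant at most $\Lambda$ extends to such signals, with Lipschitz constants at most $C\kappa$. Here $C$ depends only on the system and on $\Lambda$.

**Step 2: tests.** A *probe* is a pair

$$L(z)=\sum_ic_iz_i^2,\qquad D(z)=\sum_ib_iz_i,$$

with rational coefficients, $|b_i|\le c_i\le4$ and $D(\mathbf 1)=1$. Note that $L(\mathbf 1)\ge1$. A *test* consists of finitely many probes $(L_j,D_j)$, positive rational weights $\omega_j$ and a rational number $F^*$, such that

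$$F(z):=\sum_j\omega_j\frac{D_j(z)^2}{L_j(z)}\le F^*\qquad\text{for all positive }z.$$

We use three kinds of tests.

(i) For an equation (L), put $\ell(z)=\sum a_iz_i$. For every signal index $j$, take $L_j=\sum_iz_i^2$, $D_j=z_j-a_j\ell(z)$ and $\omega_j=1$. Then

$$F=1-\Big(2-\sum_ia_i^2\Big)\frac{\ell(z)^2}{\sum_iz_i^2}.$$

With $F^*=1$, equality holds exactly when (L) does.

(ii) For an equation (Q), put $X_\pm=\sum_i(1\pm a_i)z_i^2$ and $L_\pm=2X_\pm+X_\mp$. For every $j$ and each sign, take the probe $(L_\pm,z_j)$ with weight $1\pm a_j$. Then

$$F=\frac{X_+}{L_+}+\frac{X_-}{L_-}=\frac23-\frac{(X_+-X_-)^2}{3L_+L_-}.$$

With $F^*=\frac23$, equality holds exactly when (Q) does.

(iii) For each pair in (5.12), take the probes $(\hat z^2+\check z^2,\hat z)$ and $(\hat z^2+\check z^2,\check z)$ with weights $1$. Here $F\equiv F^*=1$.

**Step 3: the model.** For each signal take a cell with $\theta=1$ and no inflow, called a *source*. In the source of $z_0$, give both actions the rates corresponding to $a=\frac12$, so that $s\equiv y\equiv1$ there. Let $x_i$ be the state $+$ of the source of $z_i$.

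For each probe $(L,D)$ of each test, take a further cell with $\theta=1/L(\mathbf 1)$. Each state of source $i$ jumps to the state of the same sign in this cell at rate $\varepsilon(c_i+b_i)/2$, and to the state of the opposite sign at rate $\varepsilon(c_i-b_i)/2$.

Each state of each cell also jumps at rate $\frac12$ to a *recorder* state of its own. Recorders start empty and jump at rate $6$ to an absorbing state $\partial$. Whatever remains of the exit rate $1+4a$ of a cell state leads to $\partial$ as well.

Choose a rational $\varepsilon>0$ so small that these remainders are nonnegative, and that Lemma 5.1(b) applies to every probe whenever all $z_i$ take values in $[e^{-1},e]$.

For a cell, let $R$ be $2e^6$ times the terminal mass of the recorder of $+$ minus that of the recorder of $-$, under the second measure. This is an explicit criterion. If the cell is balanced, then

$$R=\int_0^1y(t)\,dt. \tag{5.13}$$

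Write $R_i$ for this criterion in source $i$. Write $R_{ik}$ for it in the cell of the probe $(\hat z^2+\check z^2,\hat z)$ attached to $\mathcal J(z_i,z_k)$.

**Step 4: the constraints.** We impose the following.

- **(C1)** $\delta(1)=0$ in every cell.
- **(C2)** In source $i$, $y(1)$ is the prescribed terminal value of $z_i$, and $s(1)$ is its square.
- **(C3)** For each test,
$$\sum_j\omega_j\big(2h_jy_j(1)-h_j^2s_j(1)-\theta_j^2\big)=\varepsilon F^*.$$
Here $y_j,s_j,\theta_j$ belong to the cell of probe $j$, and $h_j$ is $D_j/L_j$ evaluated at the prescribed terminal values.
- **(C4)** The integral equations hold, with $R_i$ in place of $\int z_i$ and $(R_{ik}-\frac12R_k)/\varepsilon$ in place of $\mathcal J(z_i,z_k)$.

Each constraint has the form $Y+Y'=d$, where $d$ is rational and $Y,Y'$ are explicit criteria under the first and the second measure. To separate the two, add for each constraint a new state with mass $1$ under both measures and no inflow, which jumps to $\partial$ at rate $a$. Its terminal mass $\pi$ is the same under both measures and can be given any value in $[e^{-1},1]$. Replace the constraint by

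$$Y-B(\pi-\tfrac12)=0,\qquad Y'+B(\pi-\tfrac12)=d,$$

where $B$ is an integer exceeding $10\sup|Y|$. Each new constraint involves only one initial measure. The two can be met, by a choice of the control at the new state, exactly when $Y+Y'=d$.

**Step 5: proof of (a).** Let $\phi$ be feasible. By (C1), (C2) and Lemma 5.1(a), all sources are balanced. Define $z_i$ to be the function $y$ of source $i$. It is Lipschitz, takes values in $[e^{-1},e]$, and satisfies the end conditions. Since $s=z_i^2$ in source $i$, the inflow into the cell of a probe is (5.1), with $L(z(t))$ and $D(z(t))$.

We always have $2hy-h^2s\le y^2/s$. So (C3) and Lemma 5.1(b) give

$$\varepsilon F^*\le\sum_j\omega_j\Big(\frac{y_j(1)^2}{s_j(1)}-\theta_j^2\Big)\le\varepsilon\int_0^1F(z(t))\,dt\le\varepsilon F^*.$$

Thus $F(z(t))\equiv F^*$, and all equations (L) and (Q) hold. Moreover, (5.4) is an equality in the cell of every probe.

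Consider the cell defining $R_{ik}$. By (5.12), it has $\theta=\frac12$, $D^2/L=z_i/2$ and $L/D=2z_k$. Since $y/s=D/L$, formula (5.5) gives

$$y(t)=2z_k(t)\Big(\frac14+\frac\varepsilon2\int_0^tz_i\Big).$$

By (5.13), $R_k=\int z_k$ and $R_{ik}=\frac12R_k+\varepsilon\mathcal J(z_i,z_k)$. So (C4) gives the integral equations, and $w_i=(z_i-1)/\kappa$ defines a solution.

Take $W_i=(R_i-1)/\kappa$, which is an explicit criterion because total mass is conserved. The second formula of (5.9) is the equation $\dot z_i=(1-2\sigma)z_i$.

**Step 6: proof of (b).** Extend the solution to signals as in Step 1. In source $i\neq0$, use the balanced control with $v=\dot z_i/z_i$. In the cell of a probe, put $H(t)=D(z(t))/L(z(t))$ and use the balanced control with $v=-\dot H/H$.

The coefficients of all probes are bounded by $4$, we have $D(\mathbf 1)=1\le L(\mathbf 1)$, and the number of signals does not depend on $\kappa$. Therefore, for small $\kappa$, we have $H>0$ and $|v|\le C'\kappa$ in every cell, where $C'$ depends only on the system and on $\Lambda$. We fix $\kappa$, before choosing $\varepsilon$, so that $|v|\le1$. These controls then define a Markov policy.

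In source $i$ we get $y=z_i$ and $s=z_i^2$. In the cell of a probe, (5.3) shows that $h=y/s$ solves

$$\dot h=-vh+\varepsilon\frac Ls(H-h),\qquad h(0)=\theta=H(0).$$

So does $H$, and hence $h=H$. Constraints (C1) and (C2) are now immediate, and (C3) follows from (5.5). The computation in Step 5 gives (C4). □

## 6 Universality of the problem over Markov policies

A set $K\subset[0,1]^n$ is *effectively closed* if it is obtained from the cube by removing a computably enumerable family of open boxes with rational corners. A real number is *upper semicomputable* if the rationals exceeding it are computably enumerable. A Markov policy of a finite model is *computable* if the integrals $\int_0^t\phi(a|s,x)\,ds$ can be computed to any precision, uniformly in rational $t$.

**Lemma 6.1.** Let $Z\subset[0,1]^n$ be effectively closed. There are an integer $m$, a rational point $a^0\in[0,1]^m$ and a finite union $\mathcal R\subset[0,1]^{n+2m}$ of rational polytopes with the following property. A point $\zeta$ belongs to $Z$ if and only if there are $a^1,a^2,\dots$ with $(\zeta,a^j,a^{j+1})\in\mathcal R$ for all $j\ge0$.

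*Proof.* Consider registers $\xi\in[0,1]^n$ and $r\in[0,1]$, and three kinds of commands:

- *reset*: put $(\xi,r)=(0,1)$;
- *shift* by $b\in\{0,1\}^n$: replace $(\xi,r)$ by $((\xi+b)/2,r/2)$;
- *check*: continue only if $\|\zeta-\xi\|_\infty\ge2r$.

After a reset and $j$ shifts, the possible open cubes $\{\zeta:\|\zeta-\xi\|_\infty<2r\}$ have radius $2^{1-j}$ and cover $[0,1]^n$. So $Z$ is obtained by removing a computably enumerable family of such cubes. By the universality of counter machines [14], there is a counter machine which never halts, enumerates this family, and issues the reset, the shifts and the check for each member.

Encode a configuration by a rational label for the program line, the numbers $2^{-c}$ for the counter values $c$, and $(\xi,r)$. An increment halves a coordinate and a decrement doubles it. The two outcomes of a zero test are that the coordinate equals $1$ or is at most $\frac12$. Thus the one-step relation, including the checks, is a finite union $\mathcal R$ of rational polytopes.

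From the initial configuration $a^0$, the only possible sequence is the run of the machine. It continues forever exactly when all checks succeed, that is, when $\zeta\in Z$. □

Let $\ell\ge0$ and $Z\subset[0,1]^{2+\ell}$. A *$Z$-profile* is a map $(w_0,\dots,w_\ell)$ on $[0,1]$ obtained as follows. Choose at most countably many points $(\alpha,\beta,y)\in Z$, possibly none, such that the intervals $(\alpha,\beta)$ are nonempty and disjoint. On each of them put

$$(w_0,\dots,w_\ell)=\rho^3\cdot(1,y),\qquad\rho(t)=(t-\alpha)(\beta-t),$$

and let the map vanish elsewhere.

**Lemma 6.2.** If $Z$ is effectively closed, there are a differential system with unknowns $w_0,\dots,w_\ell$, among others, and a number $\Lambda$, such that:

(a) for every solution, $(w_0,\dots,w_\ell)$ is a $Z$-profile;

(b) every $Z$-profile extends to a solution with Lipschitz constant at most $\Lambda$.

*Proof.* Take $\mathcal R$ and $a^0$ from Lemma 6.1. The unknowns are $\rho$, $w_0$, a vector $X$, and the derivatives of $w_0$ and $X$. The derivatives are tied to $w_0$ and $X$ by equations of the second form in Definition 5.1. We require

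$$\rho\ge0,\qquad w_0=\rho^3,\qquad\|X\|_\infty\le w_0. \tag{6.1}$$

Where $\rho>0$, write $X/w_0=(\zeta,c,s,a,b)$, with $\zeta=(\alpha,\beta,y)$, scalars $c,s$, and $a,b\in\mathbb R^m$. The unknowns $w_1,\dots,w_\ell$ are the components $w_0y$ of $X$. Put $\mu=\alpha+\beta-2t$. Where $\rho>0$, we also require:

1. $\dot\zeta=0$, $\alpha\le\beta$ and $\rho=(t-\alpha)(\beta-t)$.
2. If $\mu>0$, then $(c,s,a)=(1,0,a^0)$.
3. If $\mu<0$, then $\rho\dot c=\mu s$ and $\rho\dot s=-\mu c$.
4. If $s>0$, then $\dot a=0$. If $s<0$, then $\dot b=0$.
5. If $c<-\frac12$, then $(\zeta,a,b)\in\mathcal R$. If $c>\frac12$ and $s<0$, then $(\zeta,b,a)\in\mathcal R$.

These conditions are built by "and" and "or" from non-strict polynomial inequalities in $t$, $\rho$, $X/w_0$ and the derivative of $X/w_0$. Multiply each inequality by a high power of $w_0$. It becomes a polynomial inequality in $t$ and the unknowns, equivalent to the original where $\rho>0$ and trivially true where $\rho=0$.

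Together with (6.1), the requirements then take the form $\bigvee_i\bigwedge_j\{g_{ij}\ge0\}$, where the rational polynomials $g_{ij}$ vanish when all unknowns do. Add unknowns $h_{ij}$ and replace the requirements by the single equation

$$\prod_i\sum_j\big(g_{ij}^3-h_{ij}^2\big)^2=0.$$

It implies the requirements. Conversely, if they hold, it is satisfied by the Lipschitz functions $h_{ij}=(g_{ij}^+)^{3/2}$, which vanish at both ends. We have obtained a differential system.

(a) On a component of $\{\rho>0\}$, the point $\zeta$ is constant. Since $\rho$ vanishes at both ends, condition 1 shows that the component is $(\alpha,\beta)$ and that $\mu=\dot\rho$.

By conditions 2 and 3, $(c,s)=(\cos\vartheta,\sin\vartheta)$, where $\vartheta=0$ on the first half of the interval and $\vartheta=\log(\max_{[\alpha,\beta]}\rho/\rho)$ on the second half. There $\vartheta$ increases from $0$ to $\infty$.

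By condition 4, $a$ has a constant value $a^{2j}$ for $\vartheta\in[2j\pi,(2j+1)\pi]$, and $b$ has a constant value $a^{2j+1}$ for $\vartheta\in[(2j+1)\pi,(2j+2)\pi]$. The first of these values is $a^0$. Condition 5 and the closedness of $\mathcal R$ give $(\zeta,a^j,a^{j+1})\in\mathcal R$ for all $j$. Hence $\zeta\in Z$. Outside the components, $w_0$ and $X$ vanish by (6.1).

(b) On each chosen interval define $\vartheta,c,s$ as above, and take a sequence $(a^j)$ from Lemma 6.1. Start with $a=b=a^0$. Let $b$ move to $a^{2j+1}$ while $\vartheta-2j\pi\in[\pi/3,2\pi/3]$. Let $a$ move to $a^{2j+2}$ while $\vartheta-2j\pi\in[4\pi/3,5\pi/3]$. Make each move along a segment, with one fixed smooth transition function of $\vartheta$. Conditions 1–5 then hold.

We have $|\dot\rho|\le1$, $|\ddot\rho|=2$, $|\dot\vartheta|\le1/\rho$ and $|\ddot\vartheta|\le2/\rho^2$ away from the midpoint, and $\dot\vartheta$ is continuous at the midpoint. So $X=\rho^3(\zeta,c,s,a,b)$ satisfies

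$$|X|\le C\rho^3,\qquad|\dot X|\le C\rho^2,\qquad|\ddot X|\le C\rho,$$

with $C$ independent of the interval and of the sequence. The same bounds hold for $w_0$. Extended by zero, $X$ and $w_0$ are continuously differentiable with uniformly Lipschitz derivatives. All unknowns vanish at $0$ and $1$ and have a common Lipschitz bound. □

We can now prove the main result.

**Theorem 6.1.** For a set $K\subset[0,1]^\ell$, $\ell\geq1$, the following are equivalent.

(i) $K$ is effectively closed.

(ii) There are an explicit problem and explicit criteria $W_1,\dots,W_\ell$ of its model such that

$$K=\{(W_1(\phi),\dots,W_\ell(\phi)):\ \phi\text{ is a feasible Markov policy}\}.$$

*Proof.* (i) ⇒ (ii). Let $Z=\{(0,1)\}\times K$. The $Z$-profiles are the zero map and the maps $t^3(1-t)^3(1,y)$ with $y\in K$. Apply Lemma 6.2 and Theorem 5.1, so that the integrals $\int w_i$ become explicit criteria.

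Since $\int_0^1t^3(1-t)^3dt=\frac1{140}$, the further constraint $\int w_0=\frac1{140}$ excludes exactly the zero profile. The criteria $140\int w_i$, $1\le i\le\ell$, then range exactly over $K$.

(ii) ⇒ (i). Let $\mathcal V$ be the set of vectors formed by the constraint criteria and $W=(W_1,\dots,W_\ell)$, as $\phi$ runs over all Markov policies. It is compact by Lemma 3.1.

Replace a policy by its averages over $n$ equal intervals. On each interval, both transition matrices are $I+\int Q^\phi dt+O(n^{-2})$ by (2.1). So the criteria change by $O(1/n)$, with a computable constant. Rounding the averaged probabilities to multiples of $1/n$ causes an error of the same order. We can therefore compute finite sets that approximate $\mathcal V$ in the Hausdorff distance to any given precision.

A closed rational box $B$ misses $K$ exactly when

$$\min_{\phi\in\Pi_m^r}\Big[\operatorname{dist}(W(\phi),B)+\sum_{k=1}^N(V_k(\phi)-d_k)^+\Big]>0. \tag{6.2}$$

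The minimum is computable uniformly in $B$, so these boxes can be enumerated. Removing their interiors from the cube leaves the compact set $K$. □

With a single initial distribution the set in (ii) is convex, by [7, Theorem 5.2(a)]. So two is the least number of initial distributions for which the theorem holds.

**Theorem 6.2.** The following hold for optimization over Markov policies.

(a) There are one explicit problem and one explicit criterion $W$ such that no algorithm decides, given $n$, whether some feasible policy satisfies $W=2^{-n}$.

(b) A number in $[0,1]$ is the optimal value of an explicit problem if and only if it is upper semicomputable. In particular, optimal values can be noncomputable.

(c) There is an explicit problem which has an optimal policy but no computable feasible policy.

(d) For each $\eta>0$ there are a feasible explicit problem, a state $x$ and a Cantor set $C\subset[0,1]$ with $|C|>1-\eta$, such that every optimal policy satisfies

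$$\phi(1|t,x)=\tfrac12\ \text{ a.e. on }C,\qquad\phi(1|t,x)\ne\tfrac12\ \text{ a.e. outside }C.$$

On no open subinterval of $[0,1]$ that meets $C$ does $\phi(1|\cdot,x)$ agree almost everywhere with an analytic function.

*Proof.* (a) Apply Theorem 6.1 to the effectively closed set

$$K=\{0\}\cup\{2^{-n}:\text{the }n\text{th Turing machine does not halt}\}.$$

(b) If $v\in[0,1]$ is upper semicomputable, then $[0,v]$ is effectively closed. Apply Theorem 6.1 and maximize $W_1$. Conversely, a rational $r$ exceeds the optimal value exactly when (6.2) holds with $(r-V_0(\phi))^+$ in place of the distance. These rationals can be enumerated.

(c) Take two disjoint computably enumerable sets of positive integers that no computable set separates. Let $K$ consist of the numbers $\sum_{j\in H}2\cdot3^{-j}$, where $H$ contains the first set and misses the second. Then $K$ is nonempty and effectively closed, and it has no computable point.

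Apply Theorem 6.1, with objective $W_1$. An optimal policy exists by Lemma 3.1. If a feasible $\phi$ were computable, the averaging estimate in the preceding proof would make $W_1(\phi)\in K$ computable, which is impossible.

(d) We may assume that $\eta$ is rational and at most $1$. Starting from $[0,1]$, remove at stage $j\ge1$ the open middle interval of length $\eta4^{-j}$ from each of the $2^{j-1}$ remaining intervals. The resulting Cantor set $C$ has measure $1-\eta/2$.

Let $Z\subset[0,1]^2$ consist of the diagonal and the pairs $(\alpha,\beta)$ of left and right endpoints of removed intervals. It is effectively closed. Apply Lemma 6.2 with $\ell=0$ and Theorem 5.1, and maximize $\int w_0$.

Each removed interval contributes a positive amount when it is used, so the only optimal profile uses all of them. For this profile, $\dot w_0=0$ on $C$, and $\dot w_0\ne0$ outside $C$ except at the midpoints of the removed intervals. The displayed assertion follows from (5.9).

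An open subinterval that meets $C$ meets both $C$ and its complement in sets of positive measure. An analytic function equal to $\frac12$ almost everywhere on the first set is identically $\frac12$. This proves the last assertion. □

**Remark 6.1.** The negative results concern constraints that must be met exactly. Given a feasible explicit problem and $\eta>0$, the discretization in the proof of Theorem 6.1 finds a piecewise constant policy that violates each constraint by at most $\eta$ and earns at least the optimal value minus $\eta$. By Theorem 6.2(b), the rewards obtained in this way need not approach the optimal value at any computable rate.

## 7 Conclusion

When the criteria of a finite horizon CTMDP have different initial distributions, mixtures and single Markov policies lead to different problems. For mixtures, $N+1$ deterministic Markov policies still suffice, provided that the states are denumerable, the actions finite and the data bounded. For single Markov policies, two initial distributions and equality constraints in a finite homogeneous model produce every effectively closed subset of the cube, and no other subset. We have not determined whether Theorem 4.1 extends to general Borel state spaces, or how few constraints suffice for undecidability.
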